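\documentclass[twoside]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Bs}{\mathrm{Bs}}

\begin{document}

\title{The domain of attraction of an exponentially stable fixed point in the case of a polynomial discrete dynamical system of dynamical degree one, in dimension at most three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a fixed point of a polynomial discrete dynamical system in dimension at most three attracts every real and every complex initial state, provided that the linearized system has spectral radius less than one and the degrees of the iterates grow subexponentially. For algebraic coefficients the condition on the degrees is also necessary, in every dimension: if it fails, the domain of attraction has density zero.
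\end{abstract}

\section{Introduction}

A polynomial map $f:\R^n\to\R^n$ defines the system of difference equations
\begin{equation}\label{ec}
x_{k+1}=f(x_k),\qquad k=0,1,2,\dots
\end{equation}
A given fixed point can be translated to the origin. We assume throughout that it is exponentially stable, that is,
\begin{equation}\label{sink}
f(0)=0,\qquad r(\partial_0f)<1,
\end{equation}
where $\partial_0f$ is the Jacobian matrix at $0$ and $r$ is the spectral radius. The real and complex domains of attraction are the open sets
\[
DA(0)=\{x\in\R^n: f^k(x)\to0\},\qquad DA_\C(0)=\{z\in\C^n: f^k(z)\to0\}.
\]

Kaslik, Balint, Grigis and Balint \cite{KBGB} showed that, under (\ref{sink}), the Lyapunov function
\begin{equation}\label{V}
V(x)=\sum_{k=0}^\infty\|f^k(x)\|^2,\qquad V(f(x))-V(x)=-\|x\|^2,
\end{equation}
is analytic on $DA(0)$ and tends to infinity at its boundary. The method of \cite{KBBB} uses the region of convergence of the Taylor series of $V$ as a first estimate of $DA(0)$. This raises two questions. When is $DA(0)$ the whole space? And does the Taylor series then converge everywhere? The second question involves the complex orbits as well as the real ones.

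The obvious global version of (\ref{sink}), namely $r(\partial_xf)<1$ for all $x$, does not answer the first question: there is a polynomial counterexample with $n=3$ \cite{CEGHM}. We use instead the \emph{dynamical degree}
\[
\lambda(f)=\lim_{k\to\infty}d_k^{1/k}=\inf_{k\geq1}d_k^{1/k},\qquad d_k=\max(1,\deg f^k),
\]
whose logarithm is the algebraic entropy of \cite{BV}. Our main result, Theorem \ref{main}, says that for $n\leq3$ the conditions (\ref{sink}) and $\lambda(f)=1$ imply $DA_\C(0)=\C^n$. No invertibility is assumed, and nothing is assumed about the size of the nonlinear terms. The theorem also covers two classes of systems in higher dimension. Theorem \ref{converse} is a converse for algebraic coefficients, in every dimension. Together they answer both questions for $n\le3$ and algebraic coefficients:
\[
DA(0)=\R^n\iff \lambda(f)=1\iff V\text{ extends to an entire function}.
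\]
We do not prove sufficiency for general systems with $n\geq4$, nor necessity for transcendental coefficients.

The closest earlier results concern the plane. Favre and Jonsson \cite{FJ2} classified the dominant polynomial maps of $\C^2$ with $\lambda=1$, and for these maps Theorem \ref{main} can be read off from their normal forms. Korshunov \cite{Kor} showed that globally attracting polynomial automorphisms of $\C^2$ have bounded degrees, and gave examples with linear degree growth for $n\geq3$. Hu \cite{Hu} proved a polynomial upper bound for $d_k/\lambda^k$, for dominant maps in every dimension. The direct analytic argument, however, needs $\sum1/d_k=\infty$, and quadratic growth already occurs for $n=3$. We therefore construct invariant fibrations and spread the attraction through them one at a time. Theorem \ref{converse} is much more elementary. It is related to the existence of Green functions, obtained in \cite{Sib} for algebraically stable maps and in \cite{FJ1} for plane maps.

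Several ideas in the proof are borrowed. Lemma \ref{curve} is a fibred form of the classical length--area criterion for parabolicity. In Lemma \ref{adjoint}, the differentiation argument is that of \cite{EKL}, its use to produce a fibration follows \cite{HK}, and the construction of sections from an isolated singularity is as in \cite{AS}. Logarithmic pluricanonical forms are also used for semilinear endomorphisms of affine varieties in \cite{AX}.

\section{The results}

\begin{thm}\label{main}
Let the polynomial map $f$ satisfy (\ref{sink}) and $\lambda(f)=1$. Assume one of the following:
\begin{itemize}
\item[(i)] $n\leq3$;
\item[(ii)] the variables can be divided into consecutive blocks, the first of size at most $3$ and the others of size at most $2$, so that each block of $f$ depends only on that block and the preceding ones;
\item[(iii)] $\sum_k1/d_k=\infty$.
\end{itemize}
Then $DA_\C(0)=\C^n$. In particular $DA(0)=\R^n$, and the Taylor series of $V$ at $0$ converges absolutely everywhere.
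\end{thm}

The last assertion follows from the first, because the series $\sum_k\sum_i(f^k_i(z))^2$ converges geometrically on compact subsets of $DA_\C(0)$. Case (i) is case (ii) with one block. The proof uses four lemmas.

Passing to an iterate changes neither $DA_\C(0)$ nor the hypotheses; for (iii), use $d_{j+k}\leq d_jd_k$. After doing so and dilating the coordinates, we may assume
\begin{equation}\label{half}
\|f(z)\|\leq\tfrac12\|z\|\qquad\text{for }z\in B_1,
\end{equation}
where $B_\rho$ is the open ball of radius $\rho$ in $\C^n$. Put $\A=DA_\C(0)$. The iterates tend to $0$ uniformly on compact subsets of $\A$. We call an irreducible algebraic set $X\subset\C^n$ \emph{uniform} if $X\subset\A$ or $X\cap\A=\emptyset$.

\subsubsection*{Step 1. Spreading the attraction along a curve}

\begin{lem}\label{fill}
Let $X\subset\C^n$ be an irreducible algebraic set and $\nu:X'\to X$ a resolution of singularities. If $\nu^{-1}(X\setminus\A)$ is locally pluripolar, then $X\subset\A$. This applies in particular if $X\setminus\A$ lies in a countable union of proper subvarieties of $X$.
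\end{lem}

\begin{proof}
Let $x\in X'$. There is a holomorphic disc centred at $x$ which meets $\nu^{-1}(X\setminus\A)$ in a polar set. A polar set has zero length, so it misses some circle centred at $x$. The maps $f^k\circ\nu$ tend to $0$ uniformly on this circle. By the maximum principle they tend to $0$ at $x$.
\end{proof}

Let $\alpha$ be the normalized Fubini--Study form. For irreducible $X$ put
\[
\delta_k(X)=\int_X(f^k)^*\alpha^{\dim X}.
\]
If $f^k|_X$ is generically finite, this is the degree of the variety $\overline{f^k(X)}$ times the number of preimages in $X$ of its general point. Otherwise it is zero. For a point it equals $1$.

\begin{lem}\label{curve}
Let $X\subset\C^n$ be irreducible of dimension $m+1$, and let $\pi:X\dashrightarrow T$ be a dominant rational map to a smooth projective curve. Let $X_y$ be the closure in $X$ of the fibre over $y$. Suppose that:
\begin{itemize}
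\item[(a)] there is a constant $c_0$ such that, for all but countably many $y$, the set $X_y$ is irreducible and uniform, and $1\leq\delta_k(X_y)\leq c_0$ for all $k$;
\item[(b)] $\sum_k 1/(1+\delta_k(X))=\infty$.
\end{itemize}
Then $X$ is uniform.
\end{lem}

\begin{proof}
Assume that $X$ meets $\A$. The letter $c$ denotes constants independent of $k$. Choose a smooth projective model $\widetilde X_k$ of $X$, dominating its projective closure, on which $\pi$ and $f^k$ become morphisms $\pi_k:\widetilde X_k\to T$ and $g_k:\widetilde X_k\to\PP^n$. Call $y$ \emph{good} if it satisfies (a) and, for every $k$, it is a regular value of $\pi_k$ whose fibre maps birationally onto the projective closure of $X_y$. All but countably many $y$ are good.

Let $\beta=dd^c\|z\|^2$. Take a smooth function $0\leq\chi\leq1$, with compact support in $B_1$ and equal to $1$ on $B_{3/4}$, and set
\[
\mu_k(y)=\int_{\pi_k^{-1}(y)}g_k^*(\chi\beta^m).
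\]
This function is smooth outside the finite set $\Sigma_k$ of critical values. On $B_1$ we have $\beta\leq c\alpha$ and $\pm dd^c\chi\leq c\alpha$. Since $dd^c$ commutes with integration along the fibres,
\[
0\leq\mu_k\leq c\quad\text{on }T\setminus\Sigma_k,\qquad \int_{T\setminus\Sigma_k}|dd^c\mu_k|\leq c\,\delta_k(X).
\]
If $0\leq\zeta\leq1$ is smooth with compact support in $T\setminus\Sigma_k$, integration by parts and the Cauchy--Schwarz inequality give
\[
\int\zeta^2|\nabla\mu_k|^2\leq2\|\mu_k\|_\infty\int_{T\setminus\Sigma_k}|\Delta\mu_k|+4\|\mu_k\|_\infty^2\int|\nabla\zeta|^2 .
\]
A finite set has zero capacity, so we can let $\zeta\to1$ with $\int|\nabla\zeta|^2\to0$. Thus $\mu_k$ belongs to the Sobolev space $W^{1,2}(T)$, and
\begin{equation}\label{energy}
\int_T|\nabla\mu_k|^2\leq c\,\delta_k(X).
\end{equation}

Let $y$ be good. If $f^j(X_y)$ meets $B_{1/2}$, then Lelong's lower bound for the volume of an $m$-dimensional variety in a ball of radius $1/4$ centred on it gives $\mu_j(y)\geq\kappa$, where $\kappa>0$ depends only on $m$. Put $\psi_k=\min(1,\mu_k/\kappa)$. If $\psi_k(y)>0$, then $f^k(X_y)$ meets $B_1$, so (\ref{half}) gives $\psi_j(y)=1$ for all $j>k$. Hence at almost every point at most one of the gradients $\nabla\psi_k$ is nonzero. Set
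\[
a_k=\frac1{1+\delta_k(X)},\qquad \Psi_N=\frac{\sum_{k<N}a_k\psi_k}{\sum_{k<N}a_k}.
\]
By (\ref{energy}) and (b),
\[
\int_T|\nabla\Psi_N|^2\leq \frac{c}{\sum_{k<N}a_k}\longrightarrow0 .
\]
At good points, $\Psi_N$ converges to the indicator function of $\{y:X_y\cap\A\neq\emptyset\}$. The convergence therefore holds in $W^{1,2}(T)$, and the limit has zero gradient. This set has positive area, so the limit is the constant $1$.

Each $\Psi_N$ is continuous outside a finite set, hence quasicontinuous. It follows that a subsequence converges to $1$ outside a polar set \cite[Chapter 4]{HKM}. So $X_y$ meets $\A$, and by (a) lies in $\A$, for all $y$ outside a polar set $\Pi$. The set $\pi_0^{-1}(\Pi)$ is locally pluripolar, and Lemma \ref{fill} gives $X\subset\A$.
\end{proof}

If $X$ is a complex line through $0$, we can take $T=\PP^1$, with points as fibres, and $\delta_k(X)\leq d_k$. This proves case (iii).

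\subsubsection*{Step 2. Towers of invariant fibrations}

The Zariski closures of the sets $f^k(\C^n)$ are irreducible and decreasing, so from $k=n$ on they equal a fixed variety $Z$. Since $0\in Z$, it is enough to show that $Z$ is uniform. The map $f:Z\to Z$ is dominant. If its general fibre has $\ell$ points, B\'ezout's inequality gives $\ell^k\deg Z=\delta_k(Z)\leq d_k^{\dim Z}\deg Z$. As $\lambda(f)=1$, we get $\ell=1$. Hence
\[
\sigma h=h\circ f
\]
is an automorphism of the function field $\LL=\C(Z)$.

An \emph{invariant field} is a field $\C\subset\K\subset\LL$ which is algebraically closed in $\LL$ and satisfies $\sigma\K\subset\K$. Comparing transcendence degrees then gives $\sigma\K=\K$. A proper inclusion $\K\subset\K'$ of invariant fields is \emph{elementary} if its transcendence degree is one, or if there are a finite-dimensional $\K$-subspace $W\subset\K'$ containing $1$ and an element $\gamma\in\K'$ such that
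\begin{equation}\label{linear}
\gamma\cdot\sigma W=W,\qquad \K'\text{ is algebraic over }\K(W).
\end{equation}
An inclusion which is elementary for $\sigma$ is elementary for its iterates.

\begin{lem}\label{tower}
If there is a chain $\C=\K_0\subset\K_1\subset\dots\subset\K_s=\LL$ of elementary inclusions, then $Z$ is uniform.
\end{lem}

\begin{proof}
Choose a dense smooth Zariski open set $Z^\circ\subset Z$ on which $f$ is an open embedding. After shrinking it, the inclusions $\K_i\subset\LL$ are given by compatible smooth surjective morphisms $\pi_i:Z^\circ\to Y_i$ with irreducible fibres. We may assume that the birational self-maps induced by $\sigma$ on projective completions of the $Y_i$ are regular on $Y_i$.

If $\K_i\subset\K_{i+1}$ satisfies (\ref{linear}), a basis of $W$ defines a rational map $\phi$ from $Y_{i+1}$, and so from $Z$, to a projective space. It satisfies $\phi\circ f=G\phi$, where $G$ is an invertible matrix over $\K_i$. Shrinking again, we may assume that $G$ is regular and invertible on $Y_i$, and that $\phi$ is regular on $Y_{i+1}$ and finite-to-one on each fibre of $Y_{i+1}\to Y_i$.

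Call $x\in Z$ \emph{generic} if its whole forward orbit lies in $Z^\circ$. The other points form a countable union of proper subvarieties. For generic $x$, let $F_i(x)$ be the closure of the fibre of $\pi_i$ through $x$. The degrees of these varieties are bounded, by B\'ezout's inequality, and $f^k$ maps $F_i(x)$ birationally to $F_i(f^k(x))$. So
\begin{equation}\label{fibres}
1\leq\delta_k(F_i(x))\leq c_0\qquad\text{for all }i,k\text{ and all generic }x .
\end{equation}

We prove by descending induction on $i$ that every $F_i(x)$ is uniform. For $i=s$ these are points, and $i=0$ is the assertion. Assume the claim for $i+1$, and let $F=F_i(x)$ meet $\A$. Then $F\cap Z^\circ$ maps onto an irreducible fibre $S$ of $Y_{i+1}\to Y_i$. Put $e=\dim S$.

Suppose that $T\subset S$ is an irreducible curve, and that the irreducible variety $X=\overline{\pi_{i+1}^{-1}(T)}$ contains a generic point. Then all but countably many fibres of $X$ over $T$ contain a generic point. By (\ref{fibres}) and the induction hypothesis, $X$ satisfies condition (a) of Lemma \ref{curve} over the smooth completion of $T$. If $e=1$, we take $X=F$. Condition (b) follows from (\ref{fibres}), and $F$ is uniform.

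Let $e\geq2$, so that (\ref{linear}) holds. By Bertini's theorem, $S\cap\phi^{-1}(\Lambda)$ is an irreducible curve for a general linear subspace $\Lambda$ of codimension $e-1$. Two general points of $S$ lie on such a curve. Indeed, the variety of triples $(y,y',\Lambda)$, with $\phi(y)\neq\phi(y')$ both in $\Lambda$, is irreducible and dominates both $S\times S$ and the Grassmannian. Therefore, for a general point $b\in F$, we can choose a generic point $a\in F\cap\A$ and such a curve $T$ so that $X$ contains $a$ and $b$.

The map $f^k$ is an isomorphism near $a$, and $G$ is constant on the fibres of $\pi_i$. Hence $\overline{f^k(X)}$ is the closure of a component of
\[
F_i(f^k(a))\cap\phi^{-1}(\Lambda_k)
\]
for another linear subspace $\Lambda_k$. By B\'ezout's inequality, $\delta_k(X)$ is bounded. Lemma \ref{curve} gives $b\in\A$, and then Lemma \ref{fill} gives $F\subset\A$.
\end{proof}

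\subsubsection*{Step 3. Finding elementary inclusions}

\begin{lem}\label{adjoint}
Let $\K\subset\K'$ be distinct invariant fields with no invariant field strictly between them. Suppose that $\K'$ is algebraic over $\K(z_1,\dots,z_l)$, where $z_i\in\K'$ and each $\sigma^kz_i$ is a complex polynomial of degree at most $d_k$ in $z_1,\dots,z_l$. Then $\K\subset\K'$ is elementary.
\end{lem}

\begin{proof}
Let $e$ be the transcendence degree; we may assume $e\geq2$. By a \emph{form} we mean an element of $(\Omega^e_{\K'/\K})^{\otimes2}$. The automorphism $\sigma$ acts on forms, semilinearly over $\K$.

It suffices to find a $\sigma$-stable $\K$-space of forms of finite dimension at least two. Indeed, dividing it by a nonzero element $\omega_0$ gives a space $W$ with $\gamma\cdot\sigma W=W$, where $\gamma=\sigma\omega_0/\omega_0$. The algebraic closure of $\K(W)$ in $\K'$ is then an invariant field larger than $\K$, so it is $\K'$. We suppose that no such space exists and derive a contradiction.

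Let $Y$ be a smooth projective model of $\K'$ over $\K$. Points of $Y$ are taken over the algebraic closure $\overline\K$, which is isomorphic to $\C$ as a field. Extend $\sigma$ to the field $\K'\otimes_\K\overline\K$. It induces an isomorphism of schemes $g$ between dense open subsets of $Y_{\overline\K}$, with $\sigma\mathcal O_{g(x)}=\mathcal O_x$. Although $g$ is only semilinear, it preserves dimensions and orders of vanishing. Put
\[
s_0=2e+2,\qquad J=e+\binom{e+2^es_0}{e}.
\]

\medskip\noindent\emph{A. Base loci.}
For a finite-dimensional $\K$-space $W$ of forms and $s\geq1$, let $W(s,x)$ consist of the elements of $W\otimes\overline\K$ which vanish to order at least $s$ at $x$. Let $\Bs(W,s,x)$ be their common zero set. Only finitely many pairs $(W,s)$ are used at a time. We work in a dense open set $Y^\circ$ on which the forms are regular and the spaces $W(s,x)$ have constant dimension. Let $b(W,s)$ be the dimension of $\Bs(W,s,x)$ at $x$, for general $x$.

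For general $x$, and $y$ on a component of $\Bs(W,s,x)$ through $x$, we claim that
\begin{equation}\label{diff}
W(2s,x)\subset W(s,y),\qquad\text{and hence}\qquad \Bs(W,s,y)\subset\Bs(W,2s,x).
\end{equation}
Consider the closed set of pairs $(x,y)\in Y^\circ\times Y^\circ$ with $y\in\Bs(W,s,x)$. For general $x$, each of its components $\mathcal Z$ through $(x,x)$ contains the diagonal, and so dominates the second factor. Let $w(x,y)$ be a local section of the vector bundle $x\mapsto W(2s,x)$. Its derivatives of order at most $s$ with respect to $x$ lie in $W(s,x)$, so they vanish on $\mathcal Z$. At a general point of $\mathcal Z$ the second projection is a submersion, so the $x$-directions span the normal space of $\mathcal Z$. Hence $w$ vanishes to order greater than $s$ at the general point of $\mathcal Z$, and therefore at every point of $\mathcal Z$ where it is defined. Restricting to $\{x\}\times Y^\circ$ proves (\ref{diff}).

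\medskip\noindent\emph{B. If $\dim W_0\geq2$ and $W_j=W_0+\sigma W_0+\dots+\sigma^jW_0$, then $b(W_J,s_0)=0$.}

No $W_j$ is $\sigma$-stable, so $\dim W_j\geq j+2$. The numbers
\[
b_i=b(W_{J-i},2^is_0),\qquad 0\leq i\leq e,
\]
are nondecreasing. They are less than $e$, because $\dim W_{J-i}$ exceeds the number of vanishing conditions. If $b_0>0$, two consecutive ones are equal. For some $j$ and $s$ we then have
\[
b(W_{j+1},s)=b(W_j,s)=b(W_j,2s)=b,\qquad 0<b<e .
\]

Let $x$ be general and let $\Gamma$ be a $b$-dimensional component of $\Bs(W_j,s,x)$ through $x$. It is also a component of $\Bs(W_j,2s,x)$. For general $y\in\Gamma$, the set $\Bs(W_j,s,y)$ has dimension $b$ at $y$, so by (\ref{diff}) it coincides with $\Gamma$ near $y$. The points $y$ so obtained are Zariski dense in $Y$. By constructibility, for general $x$ the set $\Bs(W_j,s,x)$ has a single component $\Gamma_x$ through $x$. Moreover $\Gamma_y=\Gamma_x$ for general $y\in\Gamma_x$. Thus the $\Gamma_x$ are the general fibres of the rational map $x\mapsto\overline{\Gamma_x}$ to a Chow variety.

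The set $\Bs(W_{j+1},s,x)$ lies in $\Bs(W_j,s,x)$ and has dimension $b$ at $x$, so it also equals $\Gamma_x$ near $x$. Since $\sigma W_j\subset W_{j+1}$, the map $g$ sends it, near $x$, into $\Bs(W_j,s,g(x))$. So $g$ sends $\Gamma_x$ to $\Gamma_{g(x)}$.

The field of rational functions constant on the general $\Gamma_x$ is therefore $\sigma$-stable. It is algebraically closed in $\K'\otimes_\K\overline\K$, and has transcendence degree $e-b$ over $\overline\K$. It is also stable under $\mathrm{Gal}(\overline\K/\K)$, because $W_j$ is defined over $\K$. Its Galois invariants form an invariant field strictly between $\K$ and $\K'$. This is excluded, so $b_0=0$.

\medskip\noindent\emph{C. An almost invariant filtration.}
Choose a rational $q>1$ with $q^J\leq4/3$. Since $\lambda(f)=1$, there is $N\geq1$ with $d_N\leq q^N$. Let $v$ range over the orders of vanishing along prime divisors of all smooth projective models of $\K'$ over $\K$. These orders are defined on functions and on forms, and $v\mapsto v\circ\sigma$ permutes them. Set
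\[
u_j(v)=\max\{0,-v(\sigma^jz_1),\dots,-v(\sigma^jz_l)\},\qquad U=\sum_{j=0}^{N-1}q^{-j}u_j .
\]
By hypothesis $u_j\leq d_ju_0$. So $U$ and $u_0$ vanish together, and
\begin{equation}\label{almost}
U(v\circ\sigma)=q\bigl(U(v)-u_0(v)+q^{-N}u_N(v)\bigr)\leq qU(v).
\end{equation}
For $t>0$, let $\HH(t)$ be the space of forms $\omega$ such that, for all $v$,
\[
v(\omega)\geq0\ \text{ if }U(v)=0,\qquad v(\omega)\geq-2-tU(v)\ \text{ if }U(v)>0 .
\]
These spaces increase with $t$, and (\ref{almost}) gives
\begin{equation}\label{shift}
\sigma\HH(t)\subset\HH(qt).
\end{equation}

Choose $Y$ so that the maps $[1:\sigma^jz_1:\dots:\sigma^jz_l]$, $0\leq j<N$, are morphisms. Let $D_j$ be the pullbacks of the hyperplane at infinity. We may assume that the reduced support $\Delta$ of $D_0$ has simple normal crossings. The $\Q$-divisor $D=\sum_{j<N}q^{-j}D_j$ has support $\Delta$, and $U(v)=v(D)$. It is nef, and it is big because the map with $j=0$ is generically finite. A local generator of $K_Y+\Delta$ has at most a simple pole along any divisor over its domain. Therefore
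\[
\HH(t)=H^0\bigl(Y,\,2(K_Y+\Delta)+\lfloor tD\rfloor\bigr).
\]
This space has finite dimension, which is at least two for large $t$. Let
\[
\tau=\inf\{t>0:\dim\HH(t)\geq2\}.
\]
If $\tau=0$, then $\HH(t)$ is independent of $t$ for small $t$. By (\ref{shift}) it is then a $\sigma$-stable space of dimension at least two. So $\tau>0$.

\medskip\noindent\emph{D. Lowering the threshold.}
Apply B to $W_0=\HH(5\tau/4)$. By (\ref{shift}), $W_J\subset\HH(t)$ with $t=5\tau/3$. Fix $t'$ with $t/2<t'<\tau$, and put
\[
M=2(K_Y+\Delta)+\lfloor tD\rfloor,\qquad P=K_Y+\Delta+\lceil t'D\rceil .
\]
For a small rational $\varepsilon>0$ we have $P-\frac12M=\varepsilon D+E$, where $E$ is an effective $\Q$-divisor supported on $\Delta$.

Take a general point $x\notin\Delta$. By B, it is an isolated base point of the linear subsystem of $|M|$ given by $W_J(s_0,x)$. A general member $M'$ of this subsystem is smooth in a punctured neighbourhood of $x$, by Bertini's theorem. So the multiplier ideal $\mathcal J$ of $\Theta=\frac12M'+E$ is trivial in a punctured neighbourhood of $x$. Since $\mathrm{mult}_x\Theta\geq e+1$, we have $\mathcal J\subset\mathfrak m_x^2$ \cite[Proposition 9.3.2]{Laz}.

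The class of $P-\Theta$ is that of $\varepsilon D$, which is nef and big. Nadel's vanishing theorem \cite[Theorem 9.4.8]{Laz} gives
\[
H^1\bigl(Y_{\overline\K},\mathcal O(K_Y+P)\otimes\mathcal J\bigr)=0 .
\]
Hence the sections of $K_Y+P$ map onto $\mathcal O_x/\mathfrak m_x^2$. But
\[
K_Y+P\leq2(K_Y+\Delta)+\lfloor t'D\rfloor ,
\]
so $\dim\HH(t')\geq e+1$. This contradicts $t'<\tau$.
\end{proof}

\subsubsection*{Step 4. End of the proof of Theorem \ref{main}}

Assume (ii). Let $\LL_i$ be the algebraic closure in $\LL$ of the field generated by the coordinates in the first $i$ blocks, and put $\LL_0=\C$. These are invariant fields. Refine them to a maximal chain of invariant fields, and consider two consecutive terms $\K\subset\K'$.

If the transcendence degree is one, the inclusion is elementary by definition. If $\K'$ is one of the $\LL_i$, it is elementary by Lemma \ref{adjoint}. Because of the sizes of the blocks, only one other case is possible: $\K=\C$, and $\K'$ has transcendence degree two.

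In this case $h\mapsto h\circ f^n$ embeds $\K'$ in $\C(x_1,\dots,x_n)$, so $\K'$ is the function field of $\PP^2$ by Castelnuovo's theorem. We obtain a dominant map $\rho:Z\dashrightarrow\PP^2$ and a birational map $g$ of $\PP^2$ with $\rho\circ f=g\circ\rho$. Restrict the identity $g^k\circ\rho=\rho\circ f^k$ to a fixed curve lying over a very general line, and passing through a very general point of $Z$. This gives $\deg g^k\leq c\,d_k$, so $g$ has dynamical degree one.

By a theorem of Diller and Favre \cite[Theorem 0.2]{DF}, such a map either preserves a fibration over a curve, or has an iterate which, on some smooth projective model, is an automorphism isotopic to the identity. The first alternative contradicts the maximality of the chain. In the second, the iterate acts trivially on the Picard group, since the surface is rational. It therefore preserves a complete very ample linear system, which gives (\ref{linear}).

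After replacing $f$ by this iterate, all the inclusions of the chain are elementary. Lemma \ref{tower} gives $Z\subset\A$, and so $\A=\C^n$. \qed

\bigskip
We now turn to the converse, which holds in every dimension.

\begin{thm}\label{converse}
Let the polynomial map $f:\R^n\to\R^n$ satisfy (\ref{sink}) and have algebraic coefficients. If $\lambda(f)>1$, there is a constant $c$ such that
\[
\mathrm{vol}\,\{x\in DA(0):\|x\|\leq R\}\leq cR^{n-1}\qquad\text{for all }R>0 .
\]
\end{thm}

\begin{proof}
The coefficients generate a number field. Let $b$ be a positive integer such that the coefficients of $bf$ are algebraic integers. Let $H\geq1$ bound the sum of the absolute values of the coefficients of each component of $f$, in every embedding of this field. Put $S_k=d_0+\dots+d_{k-1}$.

Induction with $f^{k+1}=f^k\circ f$ shows that the coefficients of $b^{S_k}f^k$ are algebraic integers. It also shows that the corresponding sums for $f^k$ are at most $H^{S_k}$ in every embedding. The norm of a nonzero algebraic integer is at least one in absolute value. So every nonzero coefficient of $f^k$ has absolute value at least $c_1^{-S_k}$, with $c_1>1$ independent of $k$.

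Since $S_{k+1}\geq\lambda(f)^k$, the ratio $S_{k+1}/S_k=1+d_k/S_k$ does not tend to $1$. Hence $S_k\leq c_2d_k$ for infinitely many $k$, and we consider only these $k$.

Choose a component $P$ of $f^k$ of degree $d=d_k$, and let $P_d$ be its homogeneous part of degree $d$. By Bernstein's lemma in each variable and Cauchy's estimates, the coefficients of $P_d$ are at most $3^{nd}\max_{[-1,1]^n}|P_d|$ in absolute value. So there is a real unit vector $\xi$ with $|P_d(\xi)|\geq c_3^{-d}$, where $c_3$ is independent of $k$.

For every $x$, the polynomial $t\mapsto P(x+t\xi)$ has degree $d$ and leading coefficient $P_d(\xi)$. By P\'olya's inequality \cite[Chapter 5]{Ran}, the set of real $t$ with $|P(x+t\xi)|\leq1$ has measure at most $4|P_d(\xi)|^{-1/d}\leq4c_3$. Fubini's theorem gives
\[
\mathrm{vol}\,\{x:\|x\|\leq R,\ \|f^k(x)\|\leq1\}\leq cR^{n-1},
\]
with $c$ independent of $k$ and $R$. Every point of $DA(0)$ satisfies $\|f^k(x)\|\leq1$ for all large $k$, and Fatou's lemma completes the proof.
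\end{proof}

\begin{cor}\label{equiv}
Let $f$ satisfy (\ref{sink}) and have algebraic coefficients. Suppose that $n\leq3$, or that $f$ has the block form (ii). The following are equivalent:
\begin{itemize}
\item[(a)] $\lambda(f)=1$;
\item[(b)] $DA_\C(0)=\C^n$;
\item[(c)] the Taylor series of $V$ at $0$ converges absolutely on $\R^n$;
\item[(d)] $DA(0)=\R^n$;
\item[(e)] $R^{1-n}\,\mathrm{vol}\,\{x\in DA(0):\|x\|\leq R\}$ is unbounded as $R\to\infty$.
\end{itemize}
\end{cor}

\begin{proof}
We have shown (a)$\Rightarrow$(b)$\Rightarrow$(c) and (e)$\Rightarrow$(a), and (d)$\Rightarrow$(e) is clear. Assume (c). The sum $\widetilde V$ of the series satisfies the functional equation in (\ref{V}) on $\R^n$, by analytic continuation. Summing this equation along orbits gives $\widetilde V=V$ on $DA(0)$. But $V$ tends to infinity at every boundary point of $DA(0)$ \cite{KBGB}, whereas $\widetilde V$ is continuous. So the boundary is empty, which is (d).
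\end{proof}

When the linear part is nilpotent, as in both examples of \cite{KBGB}, no restriction on the dimension is needed.

\begin{cor}
Let $f$ have algebraic coefficients, with $f(0)=0$ and $r(\partial_0f)=0$. Then $DA(0)=\R^n$ if and only if $f^n\equiv0$.
\end{cor}

\begin{proof}
The map $f^n$ vanishes to order at least two at $0$, so $f^{nk}$ vanishes to order at least $2^k$. If $DA(0)=\R^n$, then $\lambda(f)=1$ by Theorem \ref{converse}, and $f^{nk}\equiv0$ for large $k$. The closures of the images are constant from the $n$-th iterate on, so $f^n\equiv0$. The other implication is clear.
\end{proof}

\begin{cor}\label{alg}
Fix $n\leq3$ and $d$. There are finitely many integer polynomials in the coefficients of $f$ with the following property. If $f$ has degree at most $d$ and algebraic coefficients, satisfies (\ref{sink}), and $\det\partial_xf\not\equiv0$, then $DA(0)=\R^n$ exactly when these polynomials vanish. In particular, for each fixed $d$, global attraction is decidable for such maps.
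\end{cor}

\begin{proof}
The maps of degree at most $d$ with $\det\partial_xf\not\equiv0$ form a family of dominant rational self-maps of $\PP^n$, parametrized by an open subset of an affine space over $\Q$. In such a family $\lambda$ is lower semicontinuous for the Zariski topology, by a theorem of Xie \cite[Theorem 1.9]{Xie}. So the condition $\lambda=1$ defines a closed subset over $\Q$, and Corollary \ref{equiv} applies.
\end{proof}

Lemmas \ref{fill}--\ref{adjoint} hold in every dimension. The restriction in Theorem \ref{main} comes only from Step 4: for $n\geq4$, a maximal chain might contain inclusions to which neither Lemma \ref{adjoint} nor the theory of surfaces applies. We expect the theorem to hold without (i)--(iii), but have not proved this.

\section{Examples}

The first example shows that Theorem \ref{converse} is sharp. The other two concern dimension three.

\subsubsection*{Example 1}

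The system
\[
x_{k+1}=x_ky_k+y_k,\qquad y_{k+1}=y_k^3
\]
is taken from \cite{KBGB}. It has $\lambda=3$ and $DA(0)=\R\times(-1,1)$. The area of this strip inside the disc of radius $R$ is asymptotic to $4R$. Adding stable linear coordinates shows that the exponent $n-1$ in Theorem \ref{converse} cannot be lowered for any $n\geq2$.

\subsubsection*{Example 2}

Let $|a|,|b|,|c|<1$ and $a\neq0$, and consider
\[
x_{k+1}=ax_k,\qquad y_{k+1}=(b+x_k)y_k,\qquad z_{k+1}=(c+y_k)z_k .
\]
Here $d_k=1+k(k+1)/2$, so case (i) of Theorem \ref{main} applies and case (iii) does not. The function $V$ is entire. It is not a polynomial, since otherwise the inequality $\|f^k\|^2\leq V$ would bound the degrees $d_k$.

\subsubsection*{Example 3}

Let $|a|,|b|,|c|<1$, $c\neq0$ and $\mu\in\R$. With $w=x+yz$, consider
\[
f(x,y,z)=(ax+\mu zw^2,\ by-w^2,\ cz).
\]
For $a=b=c=1/2$ and $\mu=1$ this is the counterexample of \cite{CEGHM}, whose Jacobian matrix has spectral radius $1/2$ at every point. A polynomial change of coordinates does not change $\lambda$, and in the coordinates $(w,y,z)$ the map is
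\[
(w,y,z)\longmapsto\bigl(aw+(bc-a)yz+(\mu-c)zw^2,\ by-w^2,\ cz\bigr).
\]
Let $p_k$ and $q_k$ be the degrees of the first two components of its $k$-th iterate.
\begin{itemize}
\item If $\mu\neq c$, then $p_{k+1}=2p_k+1$ and $q_{k+1}=2p_k$, so $\lambda=2$.
\item If $\mu=c$ and $a\neq bc$, induction gives $p_k\leq q_k<2p_k$, with $p_{k+1}=q_k+1$ and $q_{k+1}=2p_k$. So $\lambda=\sqrt2$.
\item If $\mu=c$ and $a=bc$, the degrees are bounded.
\end{itemize}
For algebraic parameters, the origin is therefore globally attracting exactly when $\mu=c$ and $a=bc$. In all other cases the volume of $DA(0)$ inside the ball of radius $R$ is $O(R^2)$.

\begin{thebibliography}{99}

\bibitem{AX} M. Abboud, J. Xie, Dynamical degrees of twisted rational maps, arXiv:2608.09275.

\bibitem{AS} U. Angehrn, Y.-T. Siu, Effective freeness and point separation for adjoint bundles, Invent. Math. 122 (1995), 291--308.

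\bibitem{BV} M.P. Bellon, C.-M. Viallet, Algebraic entropy, Comm. Math. Phys. 204 (1999), 425--437.

\bibitem{CEGHM} A. Cima, A. van den Essen, A. Gasull, E. Hubbers, F. Ma\~nosas, A polynomial counterexample to the Markus--Yamabe conjecture, Adv. Math. 131 (1997), 453--457.

\bibitem{DF} J. Diller, C. Favre, Dynamics of bimeromorphic maps of surfaces, Amer. J. Math. 123 (2001), 1135--1169.

\bibitem{EKL} L. Ein, O. K\"uchle, R. Lazarsfeld, Local positivity of ample line bundles, J. Differential Geom. 42 (1995), 193--219.

\bibitem{FJ1} C. Favre, M. Jonsson, Eigenvaluations, Ann. Sci. \'Ecole Norm. Sup. 40 (2007), 309--349.

\bibitem{FJ2} C. Favre, M. Jonsson, Dynamical compactifications of $\C^2$, Ann. of Math. 173 (2011), 211--249.

\bibitem{HKM} J. Heinonen, T. Kilpel\"ainen, O. Martio, \emph{Nonlinear Potential Theory of Degenerate Elliptic Equations}, Oxford University Press, 1993.

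\bibitem{Hu} F. Hu, Degree growth of rational and meromorphic self-maps, arXiv:2610.18094.

\bibitem{HK} J.-M. Hwang, J. Keum, Seshadri-exceptional foliations, Math. Ann. 325 (2003), 287--297.

\bibitem{KBBB} E. Kaslik, A.M. Balint, S. Birauas, St. Balint, Approximation of the domain of attraction of an asymptotically stable fixed point of a first order analytical system of difference equations, arXiv:math/0302338.

\bibitem{KBGB} E. Kaslik, A.M. Balint, A. Grigis, St. Balint, An extension of the characterization of the domain of attraction of an asymptotically stable fixed point in the case of a nonlinear discrete dynamical system, arXiv preprint, March 2004.

\bibitem{Kor} D. Korshunov, Polynomial contractions of $\C^d$ and degree growth, arXiv:2605.29386.

\bibitem{Laz} R. Lazarsfeld, \emph{Positivity in Algebraic Geometry II}, Springer, 2004.

\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

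\bibitem{Sib} N. Sibony, Dynamique des applications rationnelles de $\PP^k$, Panoramas et Synth\`eses 8 (1999), 97--185.

\bibitem{Xie} J. Xie, Algebraic dynamics and recursive inequalities, arXiv:2402.12678.

\end{thebibliography}
\end{document}
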